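\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{A Short Proof of the Asymptotic Equivalence of Predictive Classifiers under Partition Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Amiryousefi's theorem that, under partition exchangeability, the ratio of the simultaneous and marginal predictive classifiers tends to one as the training data grow. The test items are added one at a time, and each contributes asymptotically the same factor to both classifiers. The limit holds in probability for every partition exchangeable process. It holds almost surely when the positive species frequencies are distinct, as they are under the Ewens sampling formula. With equal frequencies, almost sure convergence can fail.

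\textbf{Key words}: Predictive classifier; Partition exchangeability; Ewens sampling formula; Paintbox process
\end{abstract}

\section{Background}

A simultaneous classifier scores all test items jointly, whereas a marginal classifier scores each against the training data alone. For a fixed finite set of species, the two agree in the limit of infinite training data \cite{CCKS,NXPC}. For an open set of species, Corander, Cui and Koski \cite{CCK} built classifiers on Kingman's partition exchangeability and reported that a difference can persist. Amiryousefi \cite{A} then stated that the ratio of the classifiers does tend to one under partition exchangeable sampling. His argument treats the paintbox process as a positive recurrent Markov chain, splits each ratio into a coefficient part and a sufficient part, and settles the latter by an appeal to recurrence. The mode of convergence is left open, and the first example at the end of this note shows that recurrence does not give a pathwise limit. Amiryousefi, Kinnula and Tang \cite{AKT} later argued informally that a fixed amount of test data is negligible beside growing training counts. We use that idea too, but their classifiers are defined by an urn rule and lack the factorials $\rho_t!$ in (\ref{E}) below, which are the difficulty in the theorem of \cite{A}.

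The proof here needs neither the Markov chain nor the expansion and splitting of the classifiers. It only computes the effect of one added item. The factorials then drop out for any species of positive frequency, because its count moves away from all other counts. Section 2 defines the classifiers, and Section 3 proves this separation and deduces the theorem.

\section{Supervised predictive classifiers}

There are $k$ classes, $m$ training items, and a fixed number $n$ of test items with features $x_1,\ldots,x_n$ and labels $S_1,\ldots,S_n$. The possible values of a feature are called species. Class $c$ has the training sample $\mathbf z^{(c)}$, formed by the first $m_c$ terms of a sequence $z^{(c)}_1,z^{(c)}_2,\ldots$, and the test sample $\mathbf x^{(c)}=(x_i:S_i=c)$.

The sampling process is \textit{partition exchangeable} if, for each $c$, the partition of the items $\mathbf x^{(c)},z^{(c)}_1,z^{(c)}_2,\ldots$ by species has a law invariant under finite permutations of the items. No independence between classes is required.

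\subsection{Predictive classifiers under partition exchangeability}

For a sample $\mathbf y$ of size $\nu$, let $\rho_t=\rho_t(\mathbf y)$ be the number of species that occur exactly $t$ times. For a fixed $\psi>0$, the Ewens sampling formula \cite{Ewens} is
\begin{equation}\label{E}
E(\mathbf y)=\frac{\nu!}{\psi(\psi+1)\cdots(\psi+\nu-1)}\prod_{t\ge1}\Big(\frac{\psi}{t}\Big)^{\rho_t}\frac1{\rho_t!}.
\end{equation}
The simultaneous and marginal classifiers of \cite[Section 2.2]{A} are
\[
\mathcal S=\prod_{c=1}^k\frac{E(\mathbf z^{(c)},\mathbf x^{(c)})}{E(\mathbf z^{(c)})},
\qquad
\mathcal M_{si}=\prod_{c=1}^k\prod_{i:S_i=c}\frac{E(\mathbf z^{(c)},x_i)}{E(\mathbf z^{(c)})}.
\]
The sequential marginal classifier $\mathcal M_{se}$ is the corresponding product over all pairs $(i,c)$, with $x_i$ appended to $\mathbf z^{(c)}$ only when $S_i=c$. The extra factors equal one, so $\mathcal M_{se}=\mathcal M_{si}$. We write $\mathcal M$ for both.

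\subsection{Updating by one item}

Append to $\mathbf y$ an item whose species $x$ occurs $t$ times in $\mathbf y$. If $t\ge1$, this lowers $\rho_t$ by one and raises $\rho_{t+1}$ by one. If $t=0$, it raises $\rho_1$ by one. Hence (\ref{E}) gives
\begin{equation}\label{q}
q(x\mid\mathbf y):=\frac{E(\mathbf y,x)}{E(\mathbf y)}
=\frac{\nu+1}{\nu+\psi}\times
\begin{cases}
\dfrac{t}{t+1}\cdot\dfrac{\rho_t}{\rho_{t+1}+1}, & t\ge1,\\[3ex]
\dfrac{\psi}{\rho_1+1}, & t=0.
\end{cases}
\end{equation}

\section{Asymptotic equivalence}

\subsection{Counts in the paintbox process}

\begin{definition}[Paintbox process]
Let $\mathbf p=(p_1,p_2,\ldots)$ satisfy $p_1\ge p_2\ge\cdots\ge0$ and $p_0:=1-\sum_{j\ge1}p_j\ge0$. The paintbox process with frequencies $\mathbf p$ is a sequence of independent draws. Each equals the integer $j\ge1$ with probability $p_j$, and with probability $p_0$ is uniform on $(0,1)$.
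\end{definition}

As in \cite{A}, the paintbox describes the sampling process. Kingman's representation theorem \cite{K78}, \cite[Chapter 2]{Pitman} says that every exchangeable partition of an infinite sequence has the law of the partition by values of a paintbox process whose $\mathbf p$ is first chosen at random.

We say that there are \textit{no ties} if the positive terms among $p_1,p_2,\ldots$ are almost surely distinct. Data that follow the Ewens formula, with any parameter $\theta>0$, have no ties. Their frequencies are the points of a Poisson process on $(0,\infty)$ with the atomless intensity $\theta u^{-1}e^{-u}\,du$, divided by their sum \cite{K75,Pitman}.

\begin{lemma}[Separation of counts]\label{sep}
In a paintbox process with fixed $\mathbf p$, let $K_m(v)$ count the occurrences of $v\in(0,1)\cup\{1,2,\ldots\}$ in the first $m$ draws. If $l\ge1$ and $p_l>0$, then
\[
G_m:=\min_{v\ne l}|K_m(l)-K_m(v)|\longrightarrow\infty
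\]
in probability, and almost surely if there are no ties.
\end{lemma}

\begin{proof}
Choose $J$ with $\sum_{j>J}p_j<p_l$. Almost surely no value in $(0,1)$ is repeated, so every $v\notin\{1,\ldots,J\}$ has $K_m(v)\le1+\sum_{j>J}K_m(j)$. By the strong law of large numbers, $K_m(l)$ exceeds this bound by an amount tending to infinity.

For each of the finitely many $j\le J$ with $j\neq l$, the difference $K_m(l)-K_m(j)$ is a random walk with drift $p_l-p_j$. If $p_j\ne p_l$, its absolute value tends to infinity almost surely, again by the strong law. If $p_j=p_l$, its steps have variance $2p_l>0$, and its absolute value tends to infinity in probability by the central limit theorem.
\end{proof}

\subsection{Convergence of the classifiers}

\begin{theorem}[Asymptotic equivalence of simultaneous and marginal classifiers]\label{main}
Let the sampling process be partition exchangeable, and let every $m_c$ tend to infinity with $m$. Then
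\[
\lim_{m\to\infty}\frac{\mathcal S}{\mathcal M_{si}}=1=\lim_{m\to\infty}\frac{\mathcal S}{\mathcal M_{se}}
\]
in probability. The limits hold almost surely if no class has ties, and in particular if each class follows an Ewens sampling formula.
\end{theorem}

\begin{proof}
The classifiers are finite products over the classes, so we may take $k=1$ and drop the index $c$. Telescoping $\mathcal S$ gives
\begin{equation}\label{tel}
\frac{\mathcal S}{\mathcal M}=\prod_{i=1}^n\frac{q(x_i\mid\mathbf z,x_1,\ldots,x_{i-1})}{q(x_i\mid\mathbf z)}.
\end{equation}
Represent the data by a paintbox, and condition on $\mathbf p$ and $\mathbf x$. The training sequence is then a paintbox process with fixed frequencies. By bounded convergence of the conditional probabilities, it suffices to prove the limits under this conditioning.

Fix $i$, and let $\mathbf y$ be either $\mathbf z$ or $(\mathbf z,x_1,\ldots,x_{i-1})$. In both cases $\mathbf y$ is $\mathbf z$ with at most $n-1$ items added, and the factor $(\nu+1)/(\nu+\psi)$ in (\ref{q}) tends to one.

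Suppose that $x_i$ is an integer $l$, so that $p_l>0$. Its count $t$ in $\mathbf y$ tends to infinity almost surely. When $G_m>n$, every other count in $\mathbf y$ differs from $t$ by at least $G_m-(n-1)\ge2$, and so $\rho_t(\mathbf y)=1$ and $\rho_{t+1}(\mathbf y)=0$. By (\ref{q}) and Lemma \ref{sep},
\[
q(x_i\mid\mathbf y)\longrightarrow1
\]
in probability, and almost surely if there are no ties.

Suppose instead that $x_i\in(0,1)$, so that $p_0>0$. Almost surely $x_i$ does not occur in $\mathbf y$, and $\rho_1(\mathbf z)\to\infty$ because each draw from $(0,1)$ stays a singleton. Since $|\rho_1(\mathbf y)-\rho_1(\mathbf z)|<n$, formula (\ref{q}) gives, almost surely,
\[
\rho_1(\mathbf z)\,q(x_i\mid\mathbf y)\longrightarrow\psi .
\]

In each case the limit is positive and is the same for both choices of $\mathbf y$. Thus every factor of (\ref{tel}) tends to one.
\end{proof}

\bigskip

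Note that the first case also covers any other labeling of fixed test data, provided each test item is assigned to a class in which its species has positive frequency.

Three examples, not needed for the proof, show that stronger readings of the statement in \cite{A} are false. Each concerns one class with $\psi=1$, for which $1/E(\mathbf y)$ is the product of the positive species counts times $\prod_t\rho_t!$.

\begin{enumerate}
\item \textit{With ties, the limit need not be almost sure.} Let $p_1=p_2=1/2$ and $n=2$. By recurrence of the simple random walk, the training counts almost surely equal $(t,t)$ for infinitely many $t$. At those times $\mathcal M=(2t/(t+1))^2$, while $\mathcal S$ is $2t/(t+2)$ if $x_1=x_2$ and $t^2/(t+1)^2$ otherwise. Hence $\liminf\mathcal S/\mathcal M\le1/2$ almost surely.

\item \textit{The test data cannot be arbitrary.} Let all training items share one species, and assign to the class two test items that share a different species. Then $\mathcal S=1/2$ and $\mathcal M=1$ for all $m\ge3$. Here the training and test items are not jointly partition exchangeable, so a lasting difference of this kind is compatible with Theorem \ref{main}.

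\item \textit{Test data cannot replace training data.} The abstract and closing remark of \cite{A} also assert the limit as $n\to\infty$. If $p_1=1$ and $m\ge1$ is fixed, however, then $\mathcal S/\mathcal M=\frac{m}{m+n}\left(1+\frac1m\right)^n\to\infty$.
\end{enumerate}

\end{document}
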